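# Sharp Risk Moments and the $N^{3/2}$ Cost of Pretraining for Linear Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model is pretrained by online SGD on a source domain and then finetuned on a target domain. Wu, Zou, Braverman, Gu and Kakade (2022) bounded its expected target risk, tightly when the signal-to-noise ratio is bounded. They deduced that $O(N^2)$ source samples can replace $N$ target samples.

We bound every moment of the risk, up to the order at which moments become unstable, from above and below by one explicit formula. The two sides differ only in constants. One of these constants lies in an exponent, where some gap is unavoidable. The bounds allow any noise level, non-commuting covariances and model shift. For the first moment they sharpen the earlier theorem under weaker assumptions, and for higher moments they give dimension-free high-probability guarantees.

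We also reduce the source sample size from $O(N^2)$ to $O(N^{3/2})$, up to logarithms, when the two covariances have comparable traces. No estimator can improve this exponent unless it has nearly $N$ target samples.

## 1 Introduction

When labeled data from the domain of interest are scarce, a common remedy is to *pretrain* on a related source domain and *finetune* on the target domain. Wu et al. (2022) analyzed this method for linear regression, with both phases run by online stochastic gradient descent (SGD). They worked under *covariate shift*, where the input distribution changes but the optimal parameter does not. Their main theorem bounds the expected target excess risk in terms of the two covariances, the sample sizes and the stepsizes.

That work leaves three questions. First, its upper and lower bounds are shown to agree only for bounded signal-to-noise ratios, and at low noise both can have the wrong order (Example 3.4). Second, the bounds describe the mean risk and say little about a single run. Third, it does not decide whether pretraining needs $N^2$ source samples to compete with $N$ target samples.

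This paper addresses all three.

- **Two-sided bounds for the moments of the risk.** Theorems 3.1 and 3.2 bound the $L^q$ norm of the target excess risk from both sides by the same expression, with constants independent of $q$. The noise may vanish, the covariances need not commute, and the optimal parameters may differ. The case $q=1$ implies the upper bound of Wu et al. (2022). The case $q\approx\ln(1/\delta)$ gives a bound with probability $1-\delta$.
- **$N^{3/2}$ source samples suffice.** Take the instances for which Wu et al. (2022) obtain $O(N^2)$, with covariances of comparable trace. Up to logarithms, pretraining needs only $O(N^{3/2})$ samples (Theorem 4.1). For Gaussian data the failure probability is then exponentially small in about $\sqrt N$. The same saving holds with finetuning (Theorem 4.2).
- **The exponent $3/2$ is optimal.** On this class, every estimator needs about $N^{3/2}$ source samples or about $N$ target samples (Theorem 4.3).

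**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. Between positive semi-definite (PSD) operators they refer to the Loewner order. We write $\|A\|$ for the operator norm and $\|v\|_A^2=v^\top Av$. Functions of an operator, including minima, act on its eigenvalues. For an integer $q\ge1$ and PSD operators $A,B$, let
$$\operatorname{tr}_q(A):=\operatorname{tr}(A)+(q-1)\|A\|,\qquad \langle A,B\rangle_q:=\operatorname{tr}_q(A^{1/2}BA^{1/2}).$$
Thus $\langle A,B\rangle_1=\operatorname{tr}(AB)$. The pairing is symmetric, and it is homogeneous, monotone and subadditive in each argument. It is therefore additive up to a constant factor over a bounded number of summands.

### 1.1 Additional Related Work

**Learning under Covariate Shift.** Lei et al. (2021) and Liu et al. (2025) study minimax linear regression when the target covariance is known. Liu et al. also bound the expected risk of accelerated SGD trained on source data. Ge et al. (2023) treat well-specified parametric models at large sample sizes, and Ma et al. (2022) treat kernel regression under density-ratio conditions. Hanneke and Kpotufe (2019) quantify the minimax value of target labels in classification. Our benchmark, taken from Wu et al. (2022), is supervised SGD on the same instance. The target covariance is unknown in our lower bound.

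**SGD.** Instance-dependent bounds on the expected risk were developed by Zou et al. (2021) and Wu et al. (2021). Li and Zou (2026) give such bounds for training with synthetic data.

The closest work at low noise is Zhao et al. (2026), on the expected risk of tail-averaged SGD with one distribution. They observed that initial error in fast directions is scattered into slow directions and survives there. Our operator $W$ below expresses the same mechanism. Their bounds match up to a multiplicative constant under a spectral feedback condition, and they show that fourth-moment assumptions alone cannot determine exponential decay rates. We impose no feedback condition and accept a constant in the exponent.

For higher moments of constant-stepsize iterations in finite dimension, see Durmus et al. (2021) and Li et al. (2025). Gürbüzbalaban et al. (2021) show that SGD can have heavy tails on Gaussian data. We know of no earlier dimension-free, two-sided bounds on higher moments for pretraining-finetuning.

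**Techniques.** Describing the loss by a Volterra equation goes back to Paquette et al. (2021). Our convolution estimate plays the role that Kesten's lemma plays in Paquette et al. (2024). Lemma B.2 is an inequality of Rosenthal–Burkholder type (Pinelis, 1994), and Lemma B.3 uses Gaussian randomization as in Hsu et al. (2012). The lower bounds use change of measure and Assouad's method (Tsybakov, 2009). The key step for higher moments is Lemma C.3, which reduces a moment lower bound for SGD to a deterministic control problem.

## 2 Problem Setup

**Transfer Learning.** Covariates lie in a separable Hilbert space. We observe $M$ source samples followed by $N$ target samples, all independent. The second-moment operators $G$ (source) and $H$ (target) are positive definite with finite trace. Their eigenvalues are $(\mu_i)$ and $(\lambda_i)$.

Let $w^*_S$ and $w^*_T$ minimize the population squared losses of the two domains. Covariate shift is the case $w_S^*=w_T^*=w^*$. In each domain, $\epsilon$ denotes the residual of that domain's minimizer, so $\mathbb E[\epsilon x]=0$.

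**Excess Risk.** The target excess risk is $\mathcal E(w):=\frac12\|w-w_T^*\|_H^2$.

**SGD.** Starting from a deterministic $w_0$, the iterates are
$$w_t=w_{t-1}-\gamma_{t-1}(x_t^\top w_{t-1}-y_t)\,x_t,\qquad t=1,\dots,M+N .$$
Pretraining has $\log_2M$ epochs of length $M_{\rm eff}=M/\log_2M$. Its stepsize starts at $\gamma_0$ and is halved after each epoch. Finetuning is defined in the same way from $N_{\rm eff}=N/\log_2N$ and $\gamma_M$. This is the schedule analyzed by Wu et al. (2022). We ignore rounding: the proofs use only that a phase has $L\ge2$ epochs of a common integer length $K\le2^L$.

**Assumptions.** Each assumption applies to both domains, with $A=G$ or $A=H$. We call the integer $q\ge1$ the *order*.

**Assumption 1 (Moment conditions).**

A. For all $u,v$ and all integers $2\le j\le2q$,
$$\|\langle u,x\rangle\langle v,x\rangle\|_{L^j}\le\tfrac j2\sqrt\alpha\,\|u\|_A\|v\|_A.$$
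Necessarily $\alpha\ge1$.

B. For some $\beta>0$ and every PSD $B$,
$$\mathbb E[xx^\top Bxx^\top]-ABA\succeq\beta\operatorname{tr}(AB)A.$$

**Assumption 2 (Noise condition).** For some $\sigma\ge0$, all $u$ and all integers $2\le j\le2q$, we have $\|\epsilon\langle u,x\rangle\|_{L^j}\le\frac j2\sigma\|u\|_A$.

**Assumption 2′ (Well-specified noise).** The residual $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, where $\sigma\ge0$.

At order $1$ these are the assumptions of Wu et al. (2022). Indeed, their fourth-moment upper bound is linear in the test matrix, and Assumption 1A is its rank-one case.

Well-specified Gaussian data satisfy all the assumptions at every order, with $\alpha=3$ and $\beta=1$. Sub-Gaussian data satisfy 1A and 2 at every order, for suitable $\alpha$ and $\sigma$. In general, 1A and 2′ imply Assumption 2 with $\alpha^{1/4}\sigma$ in place of $\sigma$, and with $\sigma$ itself at order $1$.

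## 3 Main Results

Both bounds use one formula with two parameters $a,c>0$. Consider a phase with covariance $A$, initial stepsize $\gamma$ and epoch length $K$. Let $T=\gamma K$, let $\Pi_A$ be the product of $I-\gamma_tA$ over the phase, and define
$$
\begin{gathered}
P_A=\min\{T^{-1}I,\ A\},\qquad V_A=\tfrac1K\min\{A^{-1},\ T^2A\},\\
U_A=Ae^{-cTA},\qquad W_A=\gamma T\,U_A,\qquad Q_A=U_A+a\langle A,W_A\rangle_q\,P_A .
\end{gathered}\tag{1}
$$
The subscripts $G$ and $H$ refer to pretraining and finetuning. The mean errors at the start of the two phases are
$$m_0=w_0-w_S^*,\qquad m_1=\Pi_Gm_0+w_S^*-w_T^*.$$
Set
$$
\begin{aligned}
S_G&=\big(\sigma^2+a\|m_0\|_{Q_G}^2\big)V_G+a\|m_0\|_{P_G}^2W_G,\\
S_H&=\big(\sigma^2+a\|m_1\|_{Q_H}^2+a\langle Q_H,S_G\rangle_q\big)V_H+a\big(\|m_1\|_{P_H}^2+\langle P_H,S_G\rangle_q\big)W_H,\\
R_q(a,c)&=\|\Pi_Hm_1\|_H^2+\langle\Pi_H^2H,S_G\rangle_q+\langle H,S_H\rangle_q .
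\end{aligned}\tag{2}
$$
If a phase is absent, its $\Pi$ is $I$, its $V$ and $W$ are $0$, and the conditions on it are dropped.

**An Upper Bound.**

**Theorem 3.1 (upper bound).** *Suppose Assumptions 1A and 2 hold at order $q\le\min\{M_{\rm eff},N_{\rm eff}\}$. Suppose*
$$\gamma_0\le\frac{c_q}{\alpha\operatorname{tr}_q(G)},\qquad\gamma_M\le\frac{c_q}{\alpha\operatorname{tr}_q(H)},$$
*where $c_1=1/4$ and, for all $q\ge2$, $c_q$ equals one absolute constant $c_*\in(0,1/4]$. Then*
$$\|\mathcal E(w_{M+N})\|_{L^q}\lesssim R_q(\alpha,1).$$

The three terms of $R_q$ are the risk of the mean iterate, the pretraining fluctuation that survives finetuning, and the fluctuation added by finetuning.

Unit gradient noise throughout a phase leaves a covariance of order $V$. Unit noise in the first epoch alone leaves $W$, which is exponentially small in fast directions. An initial error $m$ creates gradient noise of average size $\|m\|_P^2$ in the first epoch and of size $\|m\|_Q^2$ afterwards. The second term of $Q$ accounts for the loss caused by first-epoch noise.

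**A Lower Bound.**

**Theorem 3.2 (lower bound).** *Suppose Assumptions 1B and 2′ hold. If $q\ge2$, suppose also that Assumption 1A holds at order $2$. Let $q\le\min\{M_{\rm eff},N_{\rm eff}\}$, $q\gamma_0\|G\|\le1/4$ and $q\gamma_M\|H\|\le1/4$. Then*
$$\|\mathcal E(w_{M+N})\|_{L^q}\gtrsim R_q(\beta,5).$$
*The hidden constant is absolute for $q=1$, and depends only on $\alpha,\beta$ for $q\ge2$.*

The stepsize conditions of Theorem 3.1 imply those of Theorem 3.2. On this range, $R_1(\beta,5)$ dominates the lower bound of Wu et al. (2022) up to a constant, because $U_A\succeq e^{-5}A$ on eigenvalues below $1/T$.

*Some gap in the exponent is necessary.* The reason is the one given by Zhao et al. (2026). In one dimension, with $M=0$, $H=1$ and $\sigma=0$, the expected risk is proportional to
$$\prod_t\big((1-\gamma_t)^2+\gamma_t^2(\mathbb Ex^4-1)\big).$$
Laws with $\mathbb Ex^4=2$ and $\mathbb Ex^4=3$ both satisfy Assumption 1 at order $1$ with $(\alpha,\beta)=(3,1)$. Their risks differ by a factor $\exp(\Omega(\gamma_M^2N_{\rm eff}))$.

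*The stepsize must shrink with $q$.* For Gaussian data with $q\gamma_0\|G\|\ge6$, the $L^q$ norm of the risk can grow like $4^{M_{\rm eff}}$. This is shown in Appendix D.2.

**Implication for a Single Run.** Define the effective noise levels
$$\sigma_G^2=\sigma^2+\alpha\|m_0\|_{P_G}^2,\qquad\sigma_H^2=\sigma^2+\alpha\|m_1\|_{P_H}^2+\alpha\sigma_G^2\langle P_H,V_G\rangle_q .$$

**Corollary 3.3.** *Under the conditions of Theorem 3.1, with probability at least $1-e^{-q}$,*
$$\mathcal E(w_{M+N})\lesssim R_q(\alpha,1)\lesssim\|\Pi_Hm_1\|_H^2+\sigma_G^2\langle\Pi_H^2H,V_G\rangle_q+\sigma_H^2\langle H,V_H\rangle_q.\tag{3}$$
*The second inequality is deterministic.*

For $q=1$, the two pairings in (3) are the quantities $D_{\rm eff}^{\rm finetune}/M_{\rm eff}$ and $D_{\rm eff}/N_{\rm eff}$ of Wu et al. (2022), at their optimal index sets. They also assume $w_S^*=w_T^*$ and $\gamma_0<1/(4\alpha\operatorname{tr}H)$. The latter gives $\alpha\langle P_H,V_G\rangle_1\le1/4$, so their Theorem 3.1 follows from ours.

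In (3), higher confidence adds multiples of operator norms rather than traces. For instance,
$$\langle H,V_H\rangle_q\le\frac{D_{\rm eff}+q-1}{N_{\rm eff}}.$$

This cost is real. Suppose both theorems apply at order $2q$, with $\alpha,\beta\asymp1$ and $\sigma_G,\sigma_H\lesssim\sigma$. Then the $L^q$ and $L^{2q}$ norms of the risk are both comparable to the right side of (3). By the Paley–Zygmund inequality for $\mathcal E^q$, the risk exceeds a constant fraction of that quantity with probability at least $e^{-O(q)}$.

**Implication for Pretraining.** When $N=0$, the formula is $R_q=\|m_1\|_H^2+\langle H,S_G\rangle_q$. At low noise it can lie far from both earlier bounds.

**Example 3.4.** *Take Gaussian data with $\sigma=0$, $N=0$, $w_S^*=w_T^*$ and $m_0=(1,0)^\top$. Let $T=\gamma_0M_{\rm eff}\ge3\ln M_{\rm eff}\ge 3$, and let*
$$G=\operatorname{diag}(1,1/T),\qquad H=\operatorname{diag}(1,M_{\rm eff}^{-2}).$$
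*For all $q$ and $\gamma_0$ allowed by Theorem 3.1,*
$$\|\mathcal E(w_{M+0})\|_{L^q}\asymp\frac{q^2}{\gamma_0M_{\rm eff}^3}.$$

For $q=1$ and $\gamma_0\asymp1$, the risk has order $M_{\rm eff}^{-3}$. The upper bound of Wu et al. (2022) has order $M_{\rm eff}^{-2}$, and their lower bound is exponentially small. The factor $q^2$ shows that at low noise the last iterate need not have Gaussian-type moments.

## 4 Discussions

In this section $w_S^*=w_T^*=w^*$, $w_0=0$ and $\sigma>0$. The benchmark is supervised SGD with $N^{\rm sl}$ target samples and any stepsize $0<\gamma^{\rm sl}\le1/(4\alpha\operatorname{tr}H)$, for example the best one. Denote its expected excess risk by $\mathcal E^{\rm sl}$ and its epoch length by $\bar N$. Put
$$
\begin{gathered}
\bar T=\gamma^{\rm sl}\bar N,\qquad\mathbb K^*=\{i:\lambda_i\ge1/\bar T\},\qquad\bar D=\sum_i\min\{1,\bar T^2\lambda_i^2\},\\
\rho=\frac{\operatorname{tr}G}{\operatorname{tr}H},\qquad\Gamma=\frac{\bar N}{\alpha\bar D}.
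\end{gathered}
$$
Since $\bar D\le\bar T\operatorname{tr}H$, we have $\Gamma\ge4$. Let $H_{\mathbb K}$ denote the part of $H$ on the eigenvectors indexed by $\mathbb K$.

**The Power of Pretraining.**

**Theorem 4.1 (Pretraining vs. supervised learning).** *Suppose Assumptions 1, 2 and 2′ hold at order $q\le M_{\rm eff}$, and that $H_{\mathbb K^*}\preceq\kappa G$ for some $\kappa>0$. Suppose, for a large enough absolute constant $C$, that*
$$M_{\rm eff}\ge C\kappa\bar N\Big(1+q\rho+\frac{q-1}{\bar D}+\min\big\{\Gamma,\sqrt{\kappa\rho\Gamma}\big\}\Big),\tag{4}$$
*and set $\gamma_0=3\kappa\bar T/M_{\rm eff}$. If $G$ and $H$ commute, then*
$$\|\mathcal E(w_{M+0})\|_{L^q}\lesssim\big(1+\alpha\|w^*\|_G^2/\sigma^2\big)\,\mathcal E^{\rm sl}.$$
*For general $G$ and $H$, the same bound holds with $\|w^*\|^2/\bar T$ added to the right side.*

Wu et al. (2022) obtain this conclusion for $q=1$ and commuting covariances when $M_{\rm eff}\ge4\kappa\bar N\Gamma$. The stepsize in their proof meets the stability condition of their main theorem only if $\rho<\Gamma/4$. In that range, (4) with $q=1$ is never more demanding than their condition, up to a constant.

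When $\alpha,\kappa,\rho\asymp1$ and $\bar D\ge1$, the requirement improves from
$$M_{\rm eff}\gtrsim\bar N^2/\bar D\qquad\text{to}\qquad M_{\rm eff}\gtrsim\bar N^{3/2}/\bar D^{1/2}.$$
For Gaussian data, the smaller sample size also covers $q\approx\sqrt{\bar N/\bar D}$. The comparison then holds with probability at least $1-\exp(-\sqrt{\bar N/\bar D})$.

The saving comes from the directions outside $\mathbb K^*$. The earlier proof charges each of them the largest possible variance $\gamma_0$. But the source has finite trace, so only a limited number of directions can receive that much.

**The Power of Pretraining-Finetuning.**

**Theorem 4.2 (Pretraining-finetuning vs. supervised learning).** *Suppose Assumptions 1 and 2′ hold at order $1$, and that $G$ and $H$ commute. Let $0<\gamma_M\le1/(4\alpha\operatorname{tr}H)$ satisfy $\operatorname{tr}(HV_H)\le\bar D/\bar N$. Define*
$$\mathbb K^\dagger=\{i\in\mathbb K^*:\lambda_i<\ln\bar N/(\gamma_MN_{\rm eff})\}.$$
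*Suppose $H_{\mathbb K^\dagger}\preceq\kappa G$ for some $\kappa>0$, and that (4) holds with $q=1$. With $\gamma_0=3\kappa\bar T/M_{\rm eff}$,*
$$\mathbb E\,\mathcal E(w_{M+N})\lesssim\Big(1+\alpha\frac{\|w^*\|_G^2+\|w^*\|_H^2}{\sigma^2}\Big)\mathcal E^{\rm sl}.$$

The choice $\gamma_M=\bar D/(\bar N\operatorname{tr}H)$ made by Wu et al. (2022) is always allowed, since $V_H\preceq\gamma_MI$ and $\Gamma\ge4$. The signal-to-noise factor is the one that appears in their proof.

**The Limitation of Source Data.** The next result covers all estimators, including those that know $G$.

**Theorem 4.3 (Necessity of $N^{3/2}$).** *Let $\bar N\ge200$, and let $\kappa,\rho,D\ge1$ satisfy $\kappa\rho D\le\bar N/\ln\bar N$. There is a finite family of well-specified Gaussian covariate shift instances, with a common $G$ and $\sigma=1$, such that:*

1. *In each instance, $G$ and $H$ commute, $H\preceq\kappa G$, $\operatorname{tr}G/\operatorname{tr}H\asymp\rho$ and $\|w^*\|_G\le\|w^*\|_H=1$.*
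2. *In each instance, the stepsize $\gamma^{\rm sl}=1/36$ is allowed and gives $\bar D\asymp D$ and $\mathcal E^{\rm sl}\lesssim D/\bar N$.*
3. *Every estimator $\hat w$ based on $M$ source and $N$ target samples satisfies, on some instance,*
$$\mathbb E\,\mathcal E(\hat w)\gtrsim\frac D{\bar N}\min\Bigg\{\sqrt{\frac{\bar N}{\kappa\rho D\ln\bar N}},\ \ \frac{\bar N/\ln^2\bar N}{N+M\big/\big(\kappa\sqrt{\kappa\rho\bar N/D}\big)}\Bigg\}.$$

Suppose $\kappa\rho D=o(\bar N/\ln\bar N)$. To match supervised learning up to a constant factor, an estimator then needs
$$N\gtrsim\frac{\bar N}{\ln^2\bar N}\qquad\text{or}\qquad M\gtrsim\frac{\kappa\bar N\sqrt{\kappa\rho\bar N/D}}{\ln^2\bar N}.$$
So the square-root term in (4) is optimal in all four parameters, up to logarithms. A quadratic cost arises only when $\kappa\rho$ is nearly as large as $\Gamma$.

## 5 Concluding Remarks

One formula describes the moments of the target risk of pretraining-finetuning, at every noise level and for every pair of covariances. For aligned covariances of comparable trace, replacing $N$ target samples costs $N^{3/2}$ source samples in the worst case, up to logarithms. Some questions remain open.

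**Extreme Quantiles.** Moments can explode beyond $q\asymp1/(\gamma_0\|G\|)$. Our results do not determine the quantiles at confidence levels beyond this range.

**Non-commuting Comparisons.** Theorems 3.1 and 3.2 need no commutativity, but Theorem 4.1 pays an additive bias term without it. Weaker conditions that remove this term would be useful.

**Logarithmic Factors.** Theorems 4.1 and 4.3 differ by a polylogarithmic factor.

## Appendix A: A Comparison with the Earlier Bounds

| | Wu et al. (2022) | This paper |
|---|---|---|
| Quantity bounded | Mean risk | $L^q$ norm of the risk |
| Optimal parameters | Equal | Arbitrary |
| Pretraining stepsize limited by | $G$ and $H$ | $G$ |
| Bounded effective noise levels | Mean, up to a constant | Moments, up to a constant |
| Low or zero noise | Unmatched terms | Same formula, with $c=1$ and $c=5$ |
| Sufficient $M_{\rm eff}$ for $\alpha,\kappa,\rho\asymp1$ | $\bar N^2/\bar D$ | $\bar N^{3/2}/\bar D^{1/2}$ |
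| Lower bound for all estimators | None | Matching up to logarithms |

## Appendix B: Preliminaries

Appendices B and C concern one phase, with covariance $A$, minimizer $w^*$ and $n=KL$ steps. We drop the subscript $A$ in (1). Under either main theorem,
$$q\le K,\qquad q\gamma\|A\|\le1/4 .$$
Step $t$ has stepsize $\eta_t=\gamma2^{-j}$ for $jK<t\le(j+1)K$. Put
$$\tau_t=\sum_{s\le t}\eta_s,\qquad \Pi_{s,t}=\prod_{i=s+1}^t(I-\eta_iA).$$
We have $T\le\tau_n\le2T$, and $e^{-5x/4}\le1-x\le e^{-x}$ on $[0,1/4]$. Hence
$$e^{-\frac52(\tau_t-\tau_s)A}\preceq\Pi_{s,t}^2\preceq e^{-2(\tau_t-\tau_s)A},\qquad e^{-5TA}\preceq\Pi_{0,n}^2\preceq e^{-2TA}.\tag{5}$$

Let $\Delta_t=w_t-w^*$, with $\Delta_0$ deterministic. Define the centered gradient noise
$$\xi_t(\Delta)=(A-x_tx_t^\top)\Delta+\epsilon_tx_t.$$
Then $\Delta_t=(I-\eta_tA)\Delta_{t-1}+\eta_t\xi_t(\Delta_{t-1})$. The fluctuation is therefore a sum of martingale differences:
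$$z_t:=\Delta_t-\Pi_{0,t}\Delta_0=\sum_{s\le t}\eta_s\Pi_{s,t}\,\xi_s(\Delta_{s-1}).\tag{6}$$

For a random vector $z$ and a bounded PSD operator $B$, write $\|z\|_{B,q}=(\mathbb E\|z\|_B^{2q})^{1/(2q)}$. If $z$ is centered and $m$ is deterministic, Jensen's inequality and the triangle inequality give
$$\|m+z\|_{B,q}^2\asymp\|m\|_B^2+\|z\|_{B,q}^2.\tag{7}$$
We will compare $\|z_n\|_{B,q}^2$ with $\langle B,S(\Delta_0)\rangle_q$, where
$$S(\Delta):=(\sigma^2+a\|\Delta\|_Q^2)V+a\|\Delta\|_P^2W .$$

The first lemma is a variant of estimates in Wu et al. (2021).

**Lemma B.1 (The schedule).** *For an absolute constant $C_V$ and every $t\le n$,*
$$\eta_t^2Ae^{-2(\tau_n-\tau_t)A}\preceq\frac{C_V}KV,\qquad\sum_{s\le n}\eta_s^2Ae^{-2(\tau_n-\tau_s)A}\preceq C_VV,\qquad\sum_{s>K}\eta_s^2A\Pi_{s,n}^2\gtrsim V.$$

*Proof.* Fix an eigenvalue $\lambda$ and put $x_j=T\lambda2^{-j}$. The corresponding eigenvalue of $V$ is $\min\{1,x_0^2\}/(K\lambda)$. Also $x_{L-1}\le2\gamma\lambda\le1/2$. For $t$ in epoch $j$,
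$$\eta_t^2\lambda=\frac{x_j^2}{K^2\lambda},\qquad\frac{x_j}2-\frac14\le(\tau_n-\tau_t)\lambda\le2x_j .$$
The upper bounds follow from $\sum_jx_j^2e^{-x_j}\lesssim\min\{1,x_0^2\}$.

For the lower bound, some $1\le j\le L-1$ has $\frac12\min\{1,x_0\}\le x_j\le1$. By (5), this epoch contributes at least $e^{-5}x_j^2/(K\lambda)$. ∎

**Lemma B.2 (Martingale moments).** *Let $p\ge2$ be even. Let $d_t$ be real martingale differences with $\mathbb E[|d_t|^j\mid\mathcal F_{t-1}]\le(jb_t)^j$ for $2\le j\le p$. Here $b_t\ge0$ is predictable and $\|b_t\|_{L^p}\le\bar b_t$. Then*
$$\Big\|\sum_td_t\Big\|_{L^p}^2\le4e^2p\Big(\sum_t\bar b_t^2+p\max_t\bar b_t^2\Big).$$

*Proof.* We may assume $\max_t\bar b_t>0$. Let $X_t=\sum_{s\le t}d_s$ and
$$r_t^2=4e^2p\Big(\sum_{s\le t}\bar b_s^2+p\max_s\bar b_s^2\Big),$$
where the maximum is over all times. Suppose inductively that $\|X_{t-1}\|_{L^p}\le r:=r_{t-1}$.

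Expand $(X_{t-1}+d_t)^p$. The term linear in $d_t$ has mean zero. For the other terms use Hölder's inequality, $\binom pjj^j\le(ep)^j$ and $ep\bar b_t\le r/2$:
$$\mathbb EX_t^p\le r^p\Big(1+\sum_{j\ge2}\Big(\frac{ep\bar b_t}r\Big)^j\Big)\le r^p\Big(1+\frac{2e^2p^2\bar b_t^2}{r^2}\Big)\le\big(r^2+4e^2p\bar b_t^2\big)^{p/2}=r_t^p .$$
The last inequality is Bernoulli's. ∎

**Lemma B.3 (From directions to norms).** *Let $S$ and $B$ be PSD.*

1. *If $\|\langle u,z\rangle\|_{L^{2q}}^2\le q\|u\|_S^2$ for all $u$, then $\|z\|_{B,q}^2\le2e\langle B,S\rangle_q$.*
2. *If $\|\langle u,z\rangle\|_{L^{2q}}^2\ge q\|u\|_S^2$ for all $u$, and $\mathbb Ezz^\top\succeq S$, then $\|z\|_{B,q}^2\ge\frac12\langle B,S\rangle_q$.*

*Proof.* Let $\Sigma=B^{1/2}SB^{1/2}$.

For part 1, project $B^{1/2}z$ on finite-dimensional subspaces and use monotone convergence to reduce to finite dimension. Let $g$ be an independent standard Gaussian vector. Then
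$$(2q-1)!!\ \mathbb E\|z\|_B^{2q}=\mathbb E\langle B^{1/2}g,z\rangle^{2q}\le q^q\,\mathbb E(g^\top\Sigma g)^q .$$
Gaussian integration by parts gives
$$\mathbb E(g^\top\Sigma g)^j\le\big(\operatorname{tr}\Sigma+2(j-1)\|\Sigma\|\big)\,\mathbb E(g^\top\Sigma g)^{j-1}.$$
So $\mathbb E(g^\top\Sigma g)^q\le(2\operatorname{tr}_q\Sigma)^q$. Finish with $(2q-1)!!\ge(q/e)^q$.

For part 2, we have $\|z\|_{B,q}^2\ge\mathbb E\|z\|_B^2\ge\operatorname{tr}\Sigma$. Testing with $u=B^{1/2}v$ for unit vectors $v$ gives $\|z\|_{B,q}^2\ge q\|\Sigma\|$. ∎

## Appendix C: Fluctuation Analysis

### C.1 Upper Bounds

Here $(a,c)=(\alpha,1)$ and the conditions of Theorem 3.1 hold. Comparing eigenvalues gives
$$U\preceq P\preceq A,\qquad W\preceq V\preceq\gamma I,\qquad Q\preceq2P.\tag{8}$$
The last inequality uses $\alpha\langle A,W\rangle_q\le\alpha\gamma\operatorname{tr}_qA\le1$.

The variable $\langle u,\xi_t(\Delta)\rangle$ is the centered version of $\langle u,x_t\rangle(\epsilon_t-\langle\Delta,x_t\rangle)$. Hence, for $2\le j\le2q$,
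$$\|\langle u,\xi_t(\Delta)\rangle\|_{L^j}\le j\,(\sigma+\sqrt\alpha\|\Delta\|_A)\|u\|_A.\tag{9}$$
For $j=2$ the factor $j$ can be dropped, since centering does not increase the $L^2$ norm.

Let $F_t=\|(\sigma+\sqrt\alpha\|\Delta_t\|_A)^2\|_{L^q}$. Applying Lemma B.2 to (6), and using (5), gives
$$\|\langle u,z_t\rangle\|_{L^{2q}}^2\lesssim q\Big(\sum_{s\le t}\chi_s+q\max_{s\le t}\chi_s\Big),\qquad\chi_s:=\eta_s^2F_{s-1}\,u^\top Ae^{-2(\tau_t-\tau_s)A}u.\tag{10}$$
To control $F_t$, define
$$g(r)=\Delta_0^\top Ae^{-rA}\Delta_0,\qquad k(r)=\operatorname{tr}_q(A^2e^{-rA}),\qquad E_0=T\|\Delta_0\|_P^2,\qquad J=\int_0^\infty k .$$
Since $1-e^{-2x}\le2\min\{1,x\}$ and $\|A^2e^{-rA}\|\le\min\{\|A\|^2,r^{-2}\}$,
$$\int_0^{2T}g\le2E_0,\qquad J\le\operatorname{tr}A+2(q-1)\|A\|\le 2\operatorname{tr}_qA.\tag{11}$$

**Lemma C.1 (The loss along the trajectory).** *There are absolute constants $c_*,C_1,C_2$ such that $F_t\le h(\tau_t)$ for all $t\le n$, where*
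$$h(r):=C_1\big(\sigma^2+\alpha g(r)\big)+C_2\alpha^2\gamma E_0\,k(r).$$

*Proof.* The functions $g,k,h$ are nonincreasing. Each satisfies $f(r)\le e^{r'\|A\|}f(r+r')$ for $r,r'\ge0$, whatever $C_1$ and $C_2$ are. Sums and suprema preserve log-convexity, so $g$ and $k$ are log-convex.

*Step 1: a convolution estimate.* Write
$$(k\star f)(\tau)=\int_0^\tau k(2(\tau-r))f(r)\,dr,$$
and let $f$ be log-convex. For $r\le\tau/2$, the integrand is at most $k(\tau)f(r)$.

Now let $r=\tau-v$ with $v\le\tau/2$. The function $x\mapsto k(x)f(\tau+v-x)$ is log-convex on $[v,\tau]$. Its value at $2v$ is therefore bounded by its endpoint values:
$$k(2v)f(\tau-v)\le\max\{k(v)f(\tau),\ k(\tau)f(v)\}.$$
For $f=k$, the two endpoint values coincide. Integrating and using (11), we get on $[0,2T]$
$$k\star g\le Jg+4E_0k,\qquad k\star k\le2Jk,\qquad k\star1\le J.$$
Consequently,
$$k\star h\le2Jh+4C_1\alpha E_0k.\tag{12}$$

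*Step 2: the induction inequality.* The claim holds at $t=0$ if $C_1\ge2$. Assume it holds before time $t$. We show that, for an absolute constant $C_0\ge11$ independent of $C_1,C_2$,
$$F_t\le C_0\big(\sigma^2+\alpha g(\tau_t)+C_1\alpha^2\gamma E_0k(\tau_t)\big)+0.95\,h(\tau_t).\tag{13}$$
Taking $C_1=20C_0$ and $C_2=20C_0C_1$ then completes the induction.

*The case $q=1$.* For $r\in[\tau_{s-1},\tau_s]$,
$$h(\tau_{s-1})\,k(2(\tau_t-\tau_s))\le e^{2\gamma\|A\|}h(r)\,k(2(\tau_t-r)).$$
Orthogonality of the terms in (6), together with the $L^2$ form of (9), gives
$$\mathbb E\|\Delta_t\|_A^2\le g(\tau_t)+\sum_{s\le t}\eta_s^2h(\tau_{s-1})k(2(\tau_t-\tau_s))\le g(\tau_t)+e^{1/2}\gamma\,(k\star h)(\tau_t).$$
Also $F_t\le11\sigma^2+1.1\alpha\,\mathbb E\|\Delta_t\|_A^2$. Insert (12) and use $\alpha\gamma J\le1/4$. The coefficient of $h(\tau_t)$ is at most $1.1e^{1/2}/2<0.91$, which proves (13).

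*The case $q\ge2$.* Let $\psi(r)=h(r)\,u^\top Ae^{-2(\tau_t-r)A}u$ on $[0,\tau_t]$. Since $q\gamma\|A\|\le1/4$, this function varies by at most an absolute factor on any interval of length $q\gamma$. Therefore
$$\sum_s\chi_s\lesssim\gamma\int_0^{\tau_t}\psi,\qquad q\max_s\chi_s\lesssim q\gamma^2\max\psi\lesssim\gamma\int_0^{\tau_t}\psi+q\gamma^2\psi(\tau_t).$$
In the last bound, the integral covers the case $\tau_t\ge q\gamma$ and the other term covers $\tau_t<q\gamma$.

These bounds are quadratic forms in $u$. By (10), Lemma B.3 with $B=A$, and $q\gamma\operatorname{tr}_q(A^2)\le\operatorname{tr}_qA$,
$$\|z_t\|_{A,q}^2\lesssim\gamma(k\star h)(\tau_t)+\gamma\operatorname{tr}_q(A)\,h(\tau_t).$$
Combine this with $F_t\lesssim\sigma^2+\alpha g(\tau_t)+\alpha\|z_t\|_{A,q}^2$, (11) and (12). The coefficient of $h(\tau_t)$ is an absolute constant times $\alpha\gamma\operatorname{tr}_qA\le c_*$. A small enough $c_*$ gives (13). ∎

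**Theorem C.2 (Fluctuation upper bound).** *For every PSD $B$, $\ \|z_n\|_{B,q}^2\lesssim\langle B,S(\Delta_0)\rangle_q$.*

*Proof.* Use (10) with $t=n$, and split the steps at $K$.

For $s>K$, Lemma C.1 gives $F_{s-1}\le h(T)$. Since $g(T)=\|\Delta_0\|_U^2$ and $\gamma E_0k(T)=\|\Delta_0\|_P^2\langle A,W\rangle_q$, we have $h(T)\lesssim\sigma^2+\alpha\|\Delta_0\|_Q^2$. By Lemma B.1 and $q\le K$,
$$\sum_{s>K}\chi_s+q\max_{s>K}\chi_s\lesssim(\sigma^2+\alpha\|\Delta_0\|_Q^2)\|u\|_V^2.$$

For $s\le K$, we have $\tau_n-\tau_s\ge T/2$, so $\chi_s\le\gamma^2h(\tau_{s-1})\|u\|_U^2$. Because $q\gamma\le\min\{T,1/\|A\|\}$, the slow variation of $h$ and (11) give
$$\gamma\sum_{s\le K}h(\tau_{s-1})+q\gamma h(0)\lesssim\int_0^Th\lesssim T\sigma^2+\alpha E_0 .$$
Thus
$$\sum_{s\le K}\chi_s+q\max_{s\le K}\chi_s\lesssim(\sigma^2+\alpha\|\Delta_0\|_P^2)\|u\|_W^2.$$

Since $W\preceq V$, we conclude that $\|\langle u,z_n\rangle\|_{L^{2q}}^2\lesssim q\|u\|_{S(\Delta_0)}^2$. Apply Lemma B.3. ∎

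### C.2 Lower Bounds

Here $(a,c)=(\beta,5)$ and the conditions of Theorem 3.2 hold. For $q\ge2$, hidden constants may depend on $\alpha$ and $\beta$.

Let $\varsigma(\Delta)=(\sigma^2+\beta\|\Delta\|_A^2)^{1/2}$. This function is $\sqrt\beta$-Lipschitz for $\|\cdot\|_A$. Assumptions 1B and 2′ give
$$\mathbb E\,\xi_t(\Delta)\xi_t(\Delta)^\top\succeq\varsigma(\Delta)^2A.\tag{14}$$

This inequality suffices for $q=1$. For larger $q$, we reweight each sample slightly. The samples remain independent, so the mean iterate still follows a deterministic recursion, which we can steer.

**Lemma C.3 (Steering).** *Let $q\ge2$. There is $\nu=\nu(\alpha,\beta)\in(0,1/(2\sqrt\beta)]$ with the following property. Start SGD at time $t_0$ from a deterministic error $\Delta$. Let $\bar z_{t_0}=0$ and*
$$\bar z_t=(I-\eta_tA)\bar z_{t-1}+\eta_tA^{1/2}v_t\qquad(t_0<t\le t_1),$$
*where the deterministic vectors $v_t$ and numbers $\theta_t\in[0,1]$ satisfy*
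$$\|v_t\|\le\nu\theta_t\,\varsigma(\Pi_{t_0,t-1}\Delta+\bar z_{t-1}),\qquad\sum_t\theta_t^2\le q .$$
*Then for every $u$,*
$$\|\langle u,\Delta_{t_1}-\Pi_{t_0,t_1}\Delta\rangle\|_{L^{2q}}\ge e^{-1/2}|\langle u,\bar z_{t_1}\rangle|.$$

*Proof.* Fix a vector $\Delta'$ and let $Z=\langle u,\xi_t(\Delta')\rangle$. By (14), $\|Z\|_{L^2}\ge\varsigma(\Delta')\|u\|_A$. By Assumptions 1A and 2′, $\|Z\|_{L^4}\lesssim\varsigma(\Delta')\|u\|_A$. Hölder's inequality $\|Z\|_{L^2}^3\le\|Z\|_{L^1}\|Z\|_{L^4}^2$ then gives
$$\mathbb E|Z|\ge2\nu\,\varsigma(\Delta')\|u\|_A$$
for a small enough $\nu(\alpha,\beta)$.

Consider the set $\{\mathbb E[\phi\,\xi_t(\Delta')]:|\phi|\le1/2\}$, where $\phi$ ranges over functions of sample $t$. It is the image of a weakly compact convex subset of $L^2$ under a bounded linear map, so it is closed and convex. Its support function at $u$ is $\frac12\mathbb E|Z|$. It therefore contains $A^{1/2}v$ whenever $\|v\|\le\nu\varsigma(\Delta')$.

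Take $\Delta'=\Pi_{t_0,t-1}\Delta+\bar z_{t-1}$. Since $\xi_t$ is centered, we may subtract the mean of $\phi$. We obtain $\phi_t$ with $|\phi_t|\le1$ and $\mathbb E\phi_t=0$ such that the density $\pi_t=1+\theta_t\phi_t$ satisfies
$$\mathbb E[\pi_t\,\xi_t(\Delta')]=A^{1/2}v_t .$$

Let $\pi=\prod_t\pi_t$. The map $\xi_t(\cdot)$ is affine, and sample $t$ is independent of the past. Induction on $t$ thus gives
$$\mathbb E[\pi\Delta_t]=\Pi_{t_0,t}\Delta+\bar z_t.$$
Moreover $\pi\ge0$, $\mathbb E\pi=1$ and $\mathbb E\pi^2\le\prod_t(1+\theta_t^2)\le e^q$. Interpolating between $L^1$ and $L^2$,
$$\|\pi\|_{L^{2q/(2q-1)}}\le(\mathbb E\pi^2)^{1/(2q)}\le e^{1/2}.$$
The claim follows from Hölder's inequality applied to $\mathbb E[\pi\langle u,\Delta_{t_1}-\Pi_{t_0,t_1}\Delta\rangle]$. ∎

In the next two proofs, fix $u\ne0$ and let $\hat v_t$ be the unit vector along $A^{1/2}\Pi_{t,n}u$.

**Lemma C.4 (The first epoch).** *For every PSD $B$,*
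$$\|\Pi_{K,n}z_K\|_{B,q}^2\gtrsim\beta\|\Delta_0\|_P^2\langle B,W\rangle_q.$$

*Proof.* Assume $\Delta_0\ne0$. Put $\ell_t=\sqrt\beta\|\Pi_{0,t-1}\Delta_0\|_A$ and $\ell^2=\sum_{t\le K}\ell_t^2$. For each eigenvalue $\lambda$,
$$\gamma\sum_{t=0}^{K-1}\lambda(1-\gamma\lambda)^{2t}\ge\tfrac12(1-e^{-2T\lambda})\ge\tfrac14\min\{1,T\lambda\}.$$
Hence $\gamma^2\ell^2U\succeq\frac\beta4\|\Delta_0\|_P^2W$.

By (5), (6), (14) and Jensen's inequality, the covariance of $\Pi_{K,n}z_K$ is at least $\gamma^2\ell^2U$. This proves the case $q=1$. For $q\ge2$, by Lemma B.3 it remains to show
$$\|\langle u,\Pi_{K,n}z_K\rangle\|_{L^{2q}}\gtrsim\sqrt q\,\gamma\ell\,\|u\|_U.\tag{15}$$

The $\ell_t$ are nonincreasing. Summing the first $q$ of their squares gives $\ell^2\ge q(1-\gamma\|A\|)^{2q}\ell_1^2\ge q\ell_1^2/2$. So $\theta_t=\sqrt{q/2}\,\ell_t/\ell$ is allowed in Lemma C.3. Define recursively
$$b_t=\min\{\ell_t,\ \varsigma(\Pi_{0,t-1}\Delta_0+\bar z_{t-1})\},\qquad v_t=\nu\theta_tb_t\hat v_t .$$
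These controls are allowed by construction, and $b_t\ge\ell_t-\sqrt\beta\|\bar z_{t-1}\|_A$.

We have $A^{1/2}\bar z_t=\sum_{s\le t}\gamma A(I-\gamma A)^{t-s}v_s$. In each eigendirection, this is a convolution with a nonnegative kernel of sum at most one. Young's inequality gives
$$\sum_{t\le K}\|\bar z_t\|_A^2\le\sum_{t\le K}\|v_t\|^2\le\nu^2\ell^2.$$
By Cauchy–Schwarz, $\sum_t\ell_tb_t\ge(1-\sqrt\beta\nu)\ell^2\ge\ell^2/2$. Therefore
$$\langle u,\Pi_{K,n}\bar z_K\rangle=\nu\gamma\sum_{t\le K}\theta_tb_t\|\Pi_{t,n}u\|_A\ge\frac\nu2\sqrt{\frac q2}\,\gamma\ell\,\|u\|_U .$$
Lemma C.3, applied in the direction $\Pi_{K,n}u$, gives (15). ∎

**Lemma C.5 (The later epochs).** *Let $z'=\Delta_n-\Pi_{K,n}\Delta_K$ and $b=\varsigma(\Pi_{K,n}\Delta_K)$. Conditionally on $\Delta_K$, for every PSD $B$,*
$$\|z'\|_{B,q}^2\gtrsim b^2\langle B,V\rangle_q.$$

*Proof.* For $K\le t\le n$ we have $\varsigma(\Pi_{K,t}\Delta_K)\ge b$. By (14), Jensen's inequality and Lemma B.1, the conditional covariance of $z'$ is $\gtrsim b^2V$. This proves the case $q=1$.

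For $q\ge2$ and $t>K$, set
$$\theta_t=\sqrt{\frac q{C_V}}\ \frac{\eta_t\|\Pi_{t,n}u\|_A}{\|u\|_V},\qquad v_t=\tfrac12\nu\theta_tb\,\hat v_t .$$
Lemma B.1 and $q\le K$ give $\theta_t\le1$ and $\sum_t\theta_t^2\le q$.

The sum $\sum_s\eta_sA\Pi_{s,t}$ telescopes and is at most $I$. Hence
$$\|\bar z_t\|_A^2\le\Big\|\sum_{K<s\le t}\eta_s^2A^2\Pi_{s,t}^2\Big\|\sum_s\|v_s\|^2\le\gamma\|A\|\cdot\tfrac14\nu^2b^2q\le\nu^2b^2 .$$
It follows that $\varsigma(\Pi_{K,t}\Delta_K+\bar z_t)\ge b-\sqrt\beta\nu b\ge b/2$, so the controls are allowed. Finally, Lemma B.1 gives
$$\langle u,\bar z_n\rangle=\tfrac12\nu b\sum_{t>K}\theta_t\eta_t\|\Pi_{t,n}u\|_A\gtrsim\sqrt q\,b\,\|u\|_V .$$
Apply Lemmas C.3 and B.3. ∎

**Theorem C.6 (Fluctuation lower bound).** *For every PSD $B$, $\ \|z_n\|_{B,q}^2\gtrsim\langle B,S(\Delta_0)\rangle_q$.*

*Proof.* Write $z_n=\Pi_{K,n}z_K+z'$. Conditionally on $\Delta_K$, apply (7) and Lemma C.5. Taking the $L^q$ norm over $\Delta_K$ then gives
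$$\|z_n\|_{B,q}^2\gtrsim\|\Pi_{K,n}z_K\|_{B,q}^2+\big(\sigma^2+\beta\|\Pi_{K,n}\Delta_K\|_{A,q}^2\big)\langle B,V\rangle_q .$$
Lemma C.4 bounds the first term. For the second, use (7), (5) and Lemma C.4 with $B=A$:
$$\|\Pi_{K,n}\Delta_K\|_{A,q}^2\gtrsim\|\Delta_0\|_U^2+\beta\|\Delta_0\|_P^2\langle A,W\rangle_q=\|\Delta_0\|_Q^2 .$$
Subadditivity of the pairing completes the proof. ∎

## Appendix D: Proof of Theorems in Main Text

### D.1 Proof of Theorems 3.1 and 3.2

Write $\simeq$ for $\lesssim$ with $(a,c)=(\alpha,1)$ in the upper bound, and for $\gtrsim$ with $(a,c)=(\beta,5)$ in the lower bound. The two cases use Theorems C.2 and C.6, respectively.

Condition on $\Delta=w_M-w_T^*$. Apply (7) and the fluctuation bound to the finetuning phase:
$$\mathbb E[\mathcal E(w_{M+N})^q\mid\Delta]^{1/q}\simeq\|\Pi_H\Delta\|_H^2+\langle H,S(\Delta)\rangle_q\asymp\sigma^2\langle H,V_H\rangle_q+\|\Delta\|_B^2 .$$
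Here $B$ is the deterministic operator
$$B=\Pi_H^2H+a\langle H,V_H\rangle_q\,Q_H+a\langle H,W_H\rangle_q\,P_H .$$

Now $\Delta=m_1+z$, where $z$ is the centered fluctuation of the pretraining phase. Take the $L^q$ norm over $\Delta$. Then apply (7) and the fluctuation bound to pretraining, with this $B$:
$$\|\mathcal E(w_{M+N})\|_{L^q}\simeq\sigma^2\langle H,V_H\rangle_q+\|m_1\|_B^2+\langle B,S_G\rangle_q .$$
No commutativity is needed, because Theorems C.2 and C.6 hold for every $B$. Expanding the three summands of $B$ shows that the right side is $\asymp R_q(a,c)$. ∎

### D.2 Proof of the Other Claims in Section 3

**Corollary 3.3.** Markov's inequality gives $\Pr(\mathcal E>e\|\mathcal E\|_{L^q})\le e^{-q}$. By (8), $S_G\preceq3\sigma_G^2V_G$, and hence $S_H\lesssim\sigma_H^2V_H$. Substituting in (2) gives (3). ∎

**Example 3.4.** Let $K=M_{\rm eff}$. For both $c=1$ and $c=5$,
$$\|m_0\|_{P_G}^2=\frac1T,\qquad\langle G,W_G\rangle_q\asymp\frac q K,\qquad\langle H,V_G\rangle_q\asymp\frac qK .$$
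The product of these three quantities appears in $R_q$ and has order $q^2/(\gamma_0K^3)$.

The other contributions are $\|m_1\|_H^2$, $\|m_0\|_{U_G}^2\langle H,V_G\rangle_q$ and $\|m_0\|_{P_G}^2\langle H,W_G\rangle_q$. Each is $\lesssim q(e^{-T}+K^{-3})\lesssim qK^{-3}$. Apply Theorems 3.1 and 3.2. ∎

**Growth of higher moments.** Take well-specified Gaussian data with $H=G$, $w_S^*=w_T^*$ and $N=0$. Let $v$ be a top unit eigenvector of $G$, with eigenvalue $\mu$. Suppose $6/q\le\gamma_0\mu\le1/4$.

Conditionally on all the values $\langle v,x_t\rangle$, the mean of $\langle v,\Delta_M\rangle$ is $\langle v,m_0\rangle\prod_t(1-\eta_t\langle v,x_t\rangle^2)$. Jensen's inequality and independence give
$$\|\langle v,\Delta_M\rangle\|_{L^{2q}}\ge|\langle v,m_0\rangle|\prod_t\|1-\eta_t\mu Z^2\|_{L^{2q}},\qquad Z\sim\mathcal N(0,1).$$
Since $\|Z^2\|_{L^{2q}}\ge2q/e$, each factor from the first epoch is at least $12/e-1$. Each later factor is at least $1-\eta_t\mu$, so their product is at least $e^{-5M_{\rm eff}/16}$.

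The full product therefore exceeds $2^{M_{\rm eff}}$. Hence $\|\mathcal E(w_M)\|_{L^q}\ge\frac\mu2\,4^{M_{\rm eff}}\langle v,m_0\rangle^2$. ∎

### D.3 Proof of Theorem 4.1

Theorem 3.2 with $q=1$ and no source data, together with (5), gives
$$\mathcal E^{\rm sl}\gtrsim(w^*)^\top He^{-5\bar TH}w^*+\sigma^2\bar D/\bar N.\tag{16}$$
Let $T=\gamma_0M_{\rm eff}=3\kappa\bar T$. The bound on $\gamma^{\rm sl}$ yields
$$T\operatorname{tr}H\le\kappa\bar N/\alpha=\kappa\bar D\Gamma,\qquad T\operatorname{tr}G\le\kappa\rho\bar D\Gamma.\tag{17}$$
In particular, $\alpha\gamma_0\operatorname{tr}_qG\le q\kappa\rho\bar N/M_{\rm eff}\le1/C$. So Theorem 3.1 applies, and (3) gives
$$\|\mathcal E(w_{M+0})\|_{L^q}\lesssim\|\Pi_Gw^*\|_H^2+(\sigma^2+\alpha\|w^*\|_G^2)\langle H,V_G\rangle_q.\tag{18}$$

*Variance.* This part does not use commutativity. Put $X=M_{\rm eff}V_G=\min\{G^{-1},T^2G\}$. Then
$$X\preceq TI,\qquad X^{1/2}GX^{1/2}\preceq I,\qquad X^2\preceq T^3G.$$
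The operator $X^{1/2}H_{\mathbb K^*}X^{1/2}$ has norm at most $\kappa$ and rank at most $|\mathbb K^*|\le\bar D$. So $\operatorname{tr}(H_{\mathbb K^*}X)\le\kappa\bar D$.

The remainder $H'=H-H_{\mathbb K^*}$ satisfies $\|H'\|\le1/\bar T$ and $\operatorname{tr}(H'^2)\le\bar D/\bar T^2$. By (17), $\operatorname{tr}(H'X)\le T\operatorname{tr}H\le\kappa\bar D\Gamma$. Cauchy–Schwarz gives the second bound
$$\operatorname{tr}(H'X)\le\sqrt{\operatorname{tr}(H'^2)\operatorname{tr}(X^2)}\le\frac{\sqrt{\bar D}}{\bar T}\,T\sqrt{T\operatorname{tr}G}\le3\kappa\bar D\sqrt{\kappa\rho\Gamma}.$$
Also $\|X^{1/2}HX^{1/2}\|\le\kappa+T/\bar T=4\kappa$. By (4),
$$\langle H,V_G\rangle_q\le\frac{\kappa\bar D\big(1+3\min\{\Gamma,\sqrt{\kappa\rho\Gamma}\}\big)+4\kappa(q-1)}{M_{\rm eff}}\lesssim\frac{\bar D}{\bar N}.$$

*Bias.* If $G$ and $H$ commute, we compare coordinates in a common eigenbasis, as Wu et al. (2022) do. For $i\in\mathbb K^*$ we have $T\mu_i\ge3\bar T\lambda_i$, so $e^{-2T\mu_i}\le e^{-5\bar T\lambda_i}$. For $i\notin\mathbb K^*$ we have $1\le e^5e^{-5\bar T\lambda_i}$. By (5),
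$$\|\Pi_Gw^*\|_H^2\le e^5(w^*)^\top He^{-5\bar TH}w^*.$$
For general $G$ and $H$, use $H\preceq\kappa G+I/\bar T$ and $G\Pi_G^2\preceq I/T$. These give $\|\Pi_Gw^*\|_H^2\le2\|w^*\|^2/\bar T$.

Insert the bias and variance bounds in (18), and compare with (16). ∎

### D.4 Proof of Theorem 4.2

As above, $\gamma_0$ satisfies the condition of Theorem 3.1. By (17) and (4), we also have $\alpha\gamma_0\operatorname{tr}H\le1$. Commutativity gives $\|m_1\|_H\le\|w^*\|_H$. Hence
$$\sigma_G^2,\ \sigma_H^2\lesssim\sigma^2+\alpha\|w^*\|_G^2+\alpha\|w^*\|_H^2 .$$

We bound the three terms on the right of (3) with $q=1$. The last is at most $\sigma_H^2\bar D/\bar N$ by hypothesis.

On $\mathbb K^*\setminus\mathbb K^\dagger$ we have $\Pi_H^2\preceq\bar N^{-2}I$. If this set is nonempty, then $\bar D\ge1$. Its coordinates therefore contribute at most $\|w^*\|_H^2\bar D/\bar N$ to $\|\Pi_Hm_1\|_H^2$. They contribute at most $\gamma_0\operatorname{tr}(H)/\bar N^2\le\bar D/\bar N$ to $\operatorname{tr}(\Pi_H^2HV_G)$.

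On the other coordinates, use $\Pi_H^2\preceq I$. The bias and variance estimates of Appendix D.3 then apply with $H_{\mathbb K^\dagger}+H'$ in place of $H$. Comparison with (16) finishes the proof. ∎

### D.5 Proof of Theorem 4.3

**The instances.** Put
$$\Lambda=\frac{36\ln\bar N}{\bar N}\le1,\qquad d=\Big\lceil\frac{\kappa\rho}\Lambda\Big\rceil,\qquad\lambda=\frac1{\bar N}\sqrt{\frac Dd},\qquad\zeta=\frac\Lambda\lambda .$$
The condition $\kappa\rho D\le\bar N/\ln\bar N$ implies $\lambda\le6/\bar N\le\Lambda$ and $\lambda d\le1$.

For a unit vector $v\in\mathbb R^{d+1}$, define on $\mathbb R\oplus\mathbb R^{d+1}$
$$G=1\oplus\frac\Lambda\kappa I,\qquad H_v=1\oplus\big(\lambda I+(\Lambda-\lambda)vv^\top\big),\qquad w_v^*=0\oplus\frac v{\sqrt\Lambda}.$$
Then $1\le\operatorname{tr}H_v\le3$ and $\rho\le\operatorname{tr}G\le4\rho$. The other assertions of part 1 are immediate.

**Supervised learning.** Since $\alpha=3$, the stepsize $1/36$ is allowed. It gives $\bar T\Lambda=\ln\bar N$ and $\bar T\lambda\le1/6$, so $\bar D=2+D/36^2\asymp D$. Theorem 3.1 and (3) yield $\mathcal E^{\rm sl}\lesssim\bar N^{-2}+\bar D/\bar N$. This proves part 2.

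**Information in one sample.** Compare the instances indexed by $v$ and $v'$. One source sample has Kullback–Leibler divergence
$$\tfrac12\|w_v^*-w_{v'}^*\|_G^2=\frac{\|v-v'\|^2}{2\kappa}.$$
For one target sample, the covariate and the label together contribute
$$\frac{(\zeta-1)^2}{2\zeta}\big(1-\langle v,v'\rangle^2\big)+\frac12\|w_v^*-w_{v'}^*\|_{H_v}^2\le\frac\zeta2\|v-v'\|^2 .$$
The first term is $\frac12\operatorname{tr}(H_{v'}^{-1}H_v-I)$, since the two determinants are equal. The inequality uses $1-\langle v,v'\rangle^2\le\|v-v'\|^2$.

**Assouad's argument.** For $\varepsilon\in(0,1]$ and $\omega\in\{\pm1\}^d$, let
$$v_{\varepsilon,\omega}=\big(\sqrt{1-\varepsilon^2},\ \varepsilon\omega/\sqrt d\big).$$
For the sample sizes $M,N$ under consideration, the family consists of the $2^d$ instances with
$$\varepsilon^2=\min\Big\{1,\ \frac d{4(M/\kappa+N\zeta)}\Big\}.$$
As usual in a minimax bound, the family thus depends on $M$ and $N$. Parts 1 and 2 hold for every unit vector $v$.

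Flipping one sign of $\omega$ changes $v$ by squared distance $4\varepsilon^2/d$. The laws of the full data then have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The affected coordinate of $w^*$ equals $\pm b$, where $b^2=\varepsilon^2/(d\Lambda)$. For every real $x$ we have $(x-b)^2+(x+b)^2\ge2b^2$. So the mean squared error in this coordinate, averaged over the two instances, is at least $b^2/2$.

Sum over the $d$ coordinates, average over $\omega$, and use $H_v\succeq\lambda I$:
$$\max_\omega\mathbb E\,\mathcal E(\hat w)\ge\frac{\lambda db^2}4=\frac{\varepsilon^2}{4\zeta}\gtrsim\min\Big\{\frac1\zeta,\ \frac{d/\zeta^2}{N+M/(\kappa\zeta)}\Big\}.$$
Finally,
$$\frac d{\zeta^2}=\frac D{(36\ln\bar N)^2},\qquad\zeta\asymp\sqrt{\frac{\kappa\rho\bar N\ln\bar N}D}\ge\sqrt{\frac{\kappa\rho\bar N}D}.$$
Substituting these gives part 3. ∎
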